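# Short Proofs for Circulations with Modular Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the λ-CMD problem of Dasler and Mount, one seeks a minimum-cost flow in a directed network with nonnegative edge weights, where each vertex demand need only be met modulo λ. We give short proofs of their two theorems on general moduli. NP-hardness for every fixed λ ≥ 3 follows from a gadget-free reduction from three-dimensional matching, which uses only unit weights. Their 4(λ − 1)-approximation for λ ≥ 2 follows, with the better factor 2(λ − 1), from one induction on edge contractions in the local-ratio style. For completeness, we also recall the classical exact solution for λ = 2.

**Keywords:** Modular circulations, NP-hardness, Three-dimensional matching, Approximation algorithms, Local ratio

## 1 Introduction

Minimum-cost flow is among the best understood problems of combinatorial optimization. Dasler and Mount [5, 6] showed that its complexity changes when the balance equations are replaced by congruences. In this paper we show that their results have short and elementary proofs.

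Let $G=(V,E)$ be a directed graph with $n$ vertices and no loops, and let $\lambda\ge 2$ be an integer. Every edge $e$ has a nonnegative integer *weight* $wt(e)$, and every vertex $v$ has a *demand* $d(v)\in\{0,\dots,\lambda-1\}$. A *flow* is a function $f:E\to\{0,\dots,\lambda-1\}$. We write $f_{\rm in}(v)$ and $f_{\rm out}(v)$ for its totals on the edges entering and leaving $v$, and call their difference the *net flow* at $v$. The flow is a *circulation with λ-modular demands*, or *λ-CMD*, if

$$f_{\rm in}(v)-f_{\rm out}(v)\;\equiv\; d(v)\pmod\lambda\qquad\text{for all } v\in V.$$

An instance is *feasible* if it has a λ-CMD. The *λ-CMD problem* asks for one that minimizes

$$\operatorname{cost}(f)\;=\;\sum_{e\in E}wt(e)\,f(e).$$

We prove the three results of [5], the last two in a stronger form:

- 2-CMD can be solved exactly in $O(n^3)$ time (see Section 4).
- For every fixed $\lambda\ge3$, λ-CMD is NP-hard, even with unit weights (see Section 5).
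- For every $\lambda\ge2$, a feasible instance can be approximated within a factor of $2(\lambda-1)$ using $O(n^3)$ arithmetic operations (see Section 6).

The first proof is classical, and we claim no simplification of it. The second relies only on the NP-completeness of three-dimensional matching, and the third relies on no outside result. Section 2 describes the origin of the problem and the sources of our ideas, and Section 3 records a fact about edge contraction.

## 2 Background and Earlier Work

The problem comes from the scheduling of traffic lights with a common period λ. Vertices represent city blocks, and flow values represent delays on road segments. The congruence at a vertex says that the signal offsets around its block are consistent. We refer to [5] for the model. Our comparisons are with that conference version, and we make no claim about the proofs in the journal version [6].

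Dasler and Mount prove hardness from positive 1-in-3-SAT. They build weighted variable blocks, expansion modules and replicated clause gadgets for $\lambda=3$, and defer larger moduli to the full version. We use the incidence graph of a three-dimensional matching instance, and treat all $\lambda\ge3$ at once.

This approach has precedents in coding theory. Berlekamp, McEliece and van Tilborg [4] used the incidence matrix of such an instance to show that decoding binary linear codes is hard. The closest work is that of Apte et al. [2, Section 3.1], on minimum-weight decoding of cycle codes over fields with more than two elements. They also reduce from three-dimensional matching, and they use three nonzero values that sum to zero, as we do. Their objective is the number of nonzero edges, so their theorem concerns a different problem. Their argument uses the fact that no nonempty proper subcollection of the three values sums to zero. With the linear cost of λ-CMD, it suffices to observe that each triple in use costs at least λ.

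The approximation in [5] passes through a metric closure, Steiner trees, and partitions into sets of zero total demand. It builds such a partition by a Kruskal-like rule, whose analysis [5, Lemma 10] does not hold as stated. For $\lambda=2$ the rule is greedy matching, for which Reingold and Tarjan [12] gave bad examples. Following their construction, take a path on 16 vertices of demand 1, with edge weights

$$2,1,2,\;4,\;2,1,2,\;13,\;2,1,2,\;4,\;2,1,2.$$

The rule forms pairs at distances $1,1,1,1,4,4,13,41$, for a total of 66. Pairing consecutive vertices costs 16, so the claimed factor of 4 is exceeded. The approximation theorem itself is true, as Section 6 shows.

A partition within a factor of 2 of optimal can be obtained from the constrained-forest theorem of Goemans and Williamson [10], which extends work of Agrawal, Klein and Ravi [1]. Our algorithm is their method, in the recursive local-ratio form that Bar-Yehuda [3] gave for Steiner forests. The weight subtraction and the degree count come from these works. Our simplification is to run the recursion on the flow itself. The congruences then determine the value of each contracted edge, so no partition, dual solution or pruning step is needed.

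## 3 Preliminaries

A *terminal* is a vertex of nonzero demand, and $U$ denotes the set of terminals. The *support* of a flow is the set of edges on which it is nonzero. A *forest flow* is a flow whose support has no cycle when directions are ignored. Two edges with the same endpoints count as a cycle. For any function $w$ on the edges, let $\operatorname{cost}_w(f)=\sum_e w(e)f(e)$.

To *contract* an edge $e^*=(u,v)$, delete all edges between $u$ and $v$, and merge these two vertices into one of demand $(d(u)+d(v))\bmod\lambda$. All other edges are kept, even if they become parallel. The result is denoted $G/e^*$.

**Lemma 1.** *Let $e^*=(u,v)$ be an edge of $G$.*

(i) *Every λ-CMD of $G$ restricts to a λ-CMD of $G/e^*$.*

(ii) *Every λ-CMD $f'$ of $G/e^*$ extends to a λ-CMD $f$ of $G$ that is zero on all deleted edges except possibly $e^*$. If $f'$ is a forest flow, then so is $f$.*

*Proof.* An edge between $u$ and $v$ contributes opposite amounts to their net flows. So when any flow is restricted to $G/e^*$, the net flow at the merged vertex is the sum of those at $u$ and $v$, and the other net flows are unchanged. This gives (i).

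For (ii), let $f(e^*)$ be the unique value that satisfies the congruence at $v$. Subtracting this congruence from the one at the merged vertex gives the one at $u$. A cycle in the support of $f$ would leave a cycle in the support of $f'$ after the contraction. ∎

## 4 Polynomial Time Solution to 2-CMD

When $\lambda=2$, directions play no role, and a 2-CMD is an edge set whose odd-degree vertices are exactly $U$. This is the $T$-join problem of Edmonds and Johnson [8], and we recall its solution. Treating components separately, we may assume that $G$ is connected. We may also assume that $|U|$ is even, since otherwise there is no solution.

Consider the complete graph on $U$, weighted by undirected distances in $G$. Given a perfect matching, adding the corresponding shortest paths modulo 2 yields a 2-CMD of no greater cost. Conversely, in the support of a 2-CMD, every odd-degree vertex shares its component with another. Remove a path between two such vertices, and repeat. The resulting edge-disjoint paths pair up $U$, and so yield a perfect matching of no greater cost.

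All shortest paths, and a minimum-weight perfect matching, can be computed in $O(n^3)$ time [11]. This proves the following.

**Theorem 1.** *The 2-CMD problem on $n$ vertices can be solved in $O(n^3)$ time.*

## 5 Hardness of λ-CMD

**Theorem 2.** *For every fixed $\lambda\ge3$, the λ-CMD problem is NP-hard, even when all edge weights are 1.*

We reduce from *three-dimensional matching*, which is NP-complete [9, Problem SP1]. The input consists of disjoint sets $X,Y,Z$ of $q$ *elements* each, and a set of *triples* $T\subseteq X\times Y\times Z$. The question is whether there is a *perfect matching*, that is, a set of triples containing each element exactly once. As there are $3q$ elements, this is the same as a set of at most $q$ triples that covers all the elements.

Let $G$ have a vertex for each triple and each element, and an edge of weight 1 from each triple to each of its three elements. Triples have demand 0, elements of $X\cup Y$ have demand 1, and elements of $Z$ have demand $\lambda-2$. The construction takes polynomial time, so the next lemma proves the theorem.

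**Lemma 2.** *$G$ has a λ-CMD of cost at most $\lambda q$ if and only if $T$ contains a perfect matching.*

*Proof.* Given a perfect matching, let each of its triples send $d(v)$ units to each of its elements $v$, and let all other edges carry zero. Every element receives exactly its demand, and every triple sends either $0$ or $1+1+(\lambda-2)=\lambda$. This is a λ-CMD of cost $\lambda q$.

Conversely, take a λ-CMD of cost at most $\lambda q$, and let $M$ be the set of triples that send any flow. A triple has demand 0 and no incoming edge, so each triple of $M$ sends at least λ. Hence $|M|\le q$. Since $\lambda\ge3$, every element has nonzero demand, and so receives flow from some triple. Thus $M$ covers all the elements, and is a perfect matching. ∎

Three-dimensional matching remains NP-complete when its triple–element incidence graph is planar [7]. This graph is $G$ with directions ignored, so Theorem 2 also holds for planar bipartite networks.

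## 6 Approximation Algorithm

For an edge $e$, let $h(e)\in\{0,1,2\}$ be the number of its endpoints that are terminals. If the weights are given by $h$, then every forest flow that meets the demands is already a good approximation.

**Lemma 3.** *Every λ-CMD $g$ satisfies $\operatorname{cost}_h(g)\ge|U|$. Every λ-CMD $f$ that is a forest flow satisfies $\operatorname{cost}_h(f)\le2(\lambda-1)|U|$.*

*Proof.* For any flow $g$ we have

$$\operatorname{cost}_h(g)\;=\;\sum_{v\in U}\bigl(g_{\rm in}(v)+g_{\rm out}(v)\bigr).$$

In a λ-CMD each term is at least 1, which gives the first claim.

Let $F$ be the support of $f$, and let $W\supseteq U$ be the set of vertices that it touches. A leaf of $F$ has nonzero net flow modulo λ, so it is a terminal. Hence every vertex of $W\setminus U$ has degree at least 2 in $F$. Since $F$ is a forest, $|F|\le|W|$, and therefore

$$\sum_{v\in U}\deg_F(v)\;\le\;2|W|-2|W\setminus U|\;=\;2|U|.$$

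Each edge carries at most $\lambda-1$, so the second claim follows. ∎

The algorithm handles arbitrary nonnegative weights $w$, initially $w=wt$, by subtracting a multiple of $h$. The set $U$ and the function $h$ are recomputed in each recursive call.

1. If there are no terminals, return the zero flow.
2. Among the edges with $h(e)>0$, choose $e^*$ to minimize $w(e)/h(e)$. Let $\varepsilon$ be this minimum, and put $w'=w-\varepsilon h$. (If there is no such edge, report that the instance is infeasible.)
3. Recursively compute a flow $f'$ on $G/e^*$ with weights $w'$, and return its extension $f$ from Lemma 1(ii).

**Lemma 4.** *On a feasible instance, the algorithm returns a λ-CMD $f$ that is a forest flow, and $\operatorname{cost}_w(f)\le2(\lambda-1)\operatorname{cost}_w(g)$ for every λ-CMD $g$.*

*Proof.* We use induction on the number of vertices. The claim is clear if there are no terminals. Otherwise, feasibility implies that each terminal has an incident edge, so $e^*$ exists. By its choice, $\varepsilon\ge0$, $w'\ge0$ and $w'(e^*)=0$.

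By Lemma 1(i), $g$ restricts to a λ-CMD $g'$ of $G/e^*$, so the induction hypothesis applies to $f'$. By Lemma 1(ii), $f$ is then a λ-CMD and a forest flow. The only deleted edge that $f$ can use is $e^*$, and $w'(e^*)=0$. Hence

$$\operatorname{cost}_{w'}(f)\;=\;\operatorname{cost}_{w'}(f')\;\le\;2(\lambda-1)\operatorname{cost}_{w'}(g')\;\le\;2(\lambda-1)\operatorname{cost}_{w'}(g).$$

Lemma 3 gives $\operatorname{cost}_h(f)\le2(\lambda-1)\operatorname{cost}_h(g)$. Since $w=w'+\varepsilon h$, adding $\varepsilon$ times this inequality to the previous one completes the proof. ∎

There are fewer than $n$ contractions. Each takes $O(n+|E|)=O(n^2)$ arithmetic operations, including the extension of the flow. Each at most doubles the common denominator of the weights, so all numbers have polynomial length.

Fractions can be avoided altogether by replacing $h$ with $\min(h,1)$. The weights then remain integers and never increase. Since $h/2\le\min(h,1)\le h$, the lower bound of Lemma 3 becomes $|U|/2$ and the upper bound still holds. The proof of Lemma 4 then gives exactly the factor $4(\lambda-1)$ stated in [5].

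**Theorem 3.** *For every $\lambda\ge2$, given a feasible instance of λ-CMD with $n$ vertices, a $2(\lambda-1)$-approximation can be computed with $O(n^3)$ arithmetic operations on rationals of polynomial length. A $4(\lambda-1)$-approximation can be computed in $O(n^3)$ time using only integer arithmetic.*

## References

1. A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.*, 24:440–456, 1995.
2. A. Apte, S. Chakrabarti, A. Gu, S. P. Jordan, O. Parekh, R. Shaydulin, J. Watkins, N. Yosri, and A. Zalcman. Cycle codes and decoded quantum interferometry. arXiv:2609.40036, 2026.
3. R. Bar-Yehuda. One for the price of two: A unified approach for approximating covering problems. *Algorithmica*, 27:131–144, 2000.
4. E. R. Berlekamp, R. J. McEliece, and H. C. A. van Tilborg. On the inherent intractability of certain coding problems. *IEEE Trans. Inform. Theory*, 24:384–386, 1978.
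5. P. Dasler and D. M. Mount. Modular circulation and applications to traffic management. In *Algorithms and Data Structures (WADS 2017)*, Lecture Notes Comput. Sci. Springer, 2017.
6. P. Dasler and D. M. Mount. Modular circulation and applications to traffic management. *Algorithmica*, 81, 2019. doi:10.1007/s00453-018-0491-9.
7. M. E. Dyer and A. M. Frieze. Planar 3DM is NP-complete. *J. Algorithms*, 7:174–184, 1986.
8. J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Math. Programming*, 5:88–124, 1973.
9. M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness.* W. H. Freeman, 1979.
10. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24:296–317, 1995.
11. E. L. Lawler. *Combinatorial Optimization: Networks and Matroids.* Holt, Rinehart and Winston, 1976.
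12. E. M. Reingold and R. E. Tarjan. On a greedy heuristic for complete matching. *SIAM J. Comput.*, 10:676–681, 1981.
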